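# Data-Driven Convex Programs with Independent Demands Are No Harder than the Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

Consider a multistage stochastic program whose cost is jointly convex in the decisions and in $T$ independent demands, each known only through a sample of size $N$. We construct a policy whose expected regret is at most a universal constant times the total regret that sample average approximation (SAA) incurs on $T$ separate newsvendor problems, one per demand, each at its worst critical ratio. The bound holds for all distributions with finite means and all $N\ge2$. It does not depend on the number of decision variables, and it needs no growth or nondegeneracy condition. Weighted mean spread bounds therefore extend from the newsvendor to all such programs. For log-concave demands, this determines the minimax regret up to a universal constant: it is of order $T/N$. SAA itself lacks this property. Its regret can be of order $T/\sqrt N$ even under uniform demands.

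*Key words:* data-driven stochastic program; multistage optimization; newsvendor problem; weighted mean spread; minimax regret

## 1. Introduction

The value of data is well understood in the newsvendor problem. There, sample average approximation (SAA) orders a sample quantile, and its *regret*, the expected cost in excess of the optimum, has an explicit formula. Levi et al. (2015) found that this regret is governed by the *weighted mean spread* (WMS) of the demand distribution. They also bounded the WMS from below over all log-concave distributions. This explains why a relative regret of $\epsilon$ typically takes of order $1/\epsilon$ observations, and not $1/\epsilon^2$. They ended by asking for extensions to piecewise linear costs and to multivariate demand.

Behind these questions lies a broader one: what does the newsvendor tell us about realistic systems? Such systems have many items and periods, lead times, and shared capacities. Their optimal policies are not quantiles, and their expected costs can be flat in many directions. A second-order expansion around the optimum, which is how the WMS arises, then gives no uniform guarantee.

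We show that, when demands are independent, the newsvendor nevertheless determines how much data suffices. For every jointly convex program, a simple modification of SAA achieves

$$\text{expected regret}\ \le\ K\sum_{t=1}^T L_t\,R_N(F_t).$$

Here $L_t$ is the range of the marginal cost of demand $t$, which for a newsvendor is the underage cost plus the overage cost. The quantity $R_N(F_t)$ is the expected regret of SAA for a single newsvendor with demand distribution $F_t$, at the worst critical ratio. Throughout, $K$ denotes a universal constant whose value may change between occurrences.

### 1.1. Contributions and Insights

**1.1.1. A Reduction to the Newsvendor.** The bound above (Theorem 1) holds distribution by distribution. Separate newsvendors form one of the programs it covers. Coupling them through constraints, recourse, or time thus costs at most a constant factor. Every bound on the newsvendor's expected SAA regret that is uniform in the critical ratio becomes a bound for the whole class.

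**1.1.2. A Policy That Cancels Estimation Errors.** We solve SAA on two independent subsamples. Each arriving demand is then split into two fictitious demands whose average is the true one. Each SAA policy responds to its own fictitious demands, and the average decision is implemented. The split is designed so that each policy sees the other's estimation error only as independent noise.

**1.1.3. Minimax Regret for Log-Concave Distributions.** For log-concave demands, the minimax regret is of order $\sum_tL_t\Delta_t/N$, where $\Delta_t$ is the absolute mean spread at the median (Theorem 3). There are no logarithmic factors and no burn-in. For capacitated inventory networks with expediting and disposal, $O(1/\epsilon)$ observations per demand give relative regret $\epsilon$, whatever the horizon and the size of the network.

**1.1.4. SAA Is Not Enough.** On a two-stage linear program with uniform demands, SAA has relative regret of order $1/\sqrt N$, while the average of two subsample solutions has relative regret $O(1/N)$ (Theorem 4).

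### 1.2. Literature Review

The data-driven newsvendor has been analyzed by Levi et al. (2007, 2015), Lin et al. (2022), and Besbes and Mouchtaki (2023). Chen and Ma (2024) show that every rate between $N^{-1/2}$ and $N^{-1}$ occurs. Lyu et al. (2024) treat more general single-period costs under local strong convexity.

For larger systems, general guarantees have the slow rate $N^{-1/2}$. Shapiro and Nemirovski (2005) treat stochastic programs, and Guo et al. (2021) treat product distributions. Multiperiod, capacitated, and serial inventory systems are studied by Levi et al. (2007), Cheung and Simchi-Levi (2019), and Zhang et al. (2025). For a single item with bounded demands, the worst-case regret is of order $T/\sqrt N$ (Xie et al. 2024, Qin et al. 2026).

Faster rates are known under conditions on the objective. Liu and Tong (2024) obtain them from strong convexity. Wang et al. (2026) obtain them for stochastic control from growth, margin, and concentrability conditions. We make no such assumptions, and our rate is determined by the one-dimensional demand distributions alone.

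Averaging SAA solutions is an established way to reduce variance (Zhang et al. 2013, Sen and Liu 2016, Anderson and Nguyen 2020, Birge 2023, Diao and Sen 2024). The gain from taking midpoints also appears in model aggregation (Audibert 2007). To our knowledge, the splitting of demands and the reduction to the newsvendor are new. Section 4 uses two ideas from learning theory, the Bernstein condition (Bartlett and Mendelson 2006) and offset suprema (Liang et al. 2015). The example in Section 6 is in the spirit of the overfitting examples of Shalev-Shwartz et al. (2010) and Feldman (2016).

### 1.3. Outline

Section 2 gives the model and the main theorem. Section 3 constructs the policy, and Section 4 completes its analysis. Section 5 derives the WMS and log-concave bounds, and Section 6 compares the policy with SAA. Proofs omitted from the text follow the references.

## 2. The Data-Driven Multistage Problem

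Independent demands $D_1,\dots,D_T$ are revealed one at a time. Demand $D_t$ has an unknown cdf $F_t$ with finite mean. It lies in a known closed interval $\mathcal D_t$, which may be all of $\mathbb R$. A decision $x_0$ is made at the start, and a decision $x_t$ after $D_t$ is seen. Each $x_t$ is a vector of any finite dimension, possibly zero, so several demands may arrive between two actual decisions.

Write $z_t=(x_0,d_1,x_1,\dots,d_t,x_t)$ for a history. The total cost $c(z_T)\in[0,\infty]$ is a known lower semicontinuous function, *jointly convex* in all its arguments. Infinite values encode constraints. Multistage linear programs with random right-hand sides are the main example.

A policy $\pi$ chooses each $x_t$ as a measurable function of $d_1,\dots,d_t$. Its expected cost is $C(\pi)$, and we assume that $C^*\triangleq\inf_\pi C(\pi)$ is finite. The data consist of $N_t\ge2$ draws from $F_t$ for each $t$. All draws are independent of each other and of the demands to be served.

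For finitely supported distributions $\nu=(\nu_1,\dots,\nu_T)$ on the intervals $\mathcal D_t$, define

$$U_T^\nu\triangleq c,\qquad V_t^\nu(z_{t-1},d)\triangleq\inf_xU_t^\nu(z_{t-1},d,x),\qquad U_{t-1}^\nu(z_{t-1})\triangleq\int V_t^\nu(z_{t-1},\cdot)\,d\nu_t,$$

and let $V_0^\nu\triangleq\inf_xU_0^\nu(x)$. These functions are convex. When the $\nu_t$ are empirical distributions, the minimizers form the *SAA policy*.

ASSUMPTION 1. *There are numbers $\ell_t\in\mathbb R$ and $L_t\ge0$ such that the following hold for every such $\nu$.*

*(a) $V_0^\nu$ is finite, and the infima are attained by minimizers that are measurable in the history and in $\nu$.*

*(b) If $U_{t-1}^\nu(z_{t-1})<\infty$, then $V_t^\nu(z_{t-1},\cdot)$ is finite on $\mathcal D_t$, and its difference quotients lie in $[\ell_t,\ell_t+L_t]$.*

Part (b) says that recourse is always available and that the marginal cost of demand is bounded. A newsvendor with underage cost $b$ and overage cost $h$ has $\ell=-h$ and $L=b+h$. If demands are known affine functions of independent observed shocks, the shocks can take the role of the $D_t$.

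EXAMPLE 1 (**Inventory Network**). Let $t$ range over items, locations, and periods. Orders, production, and transshipments have fixed lead times and nonnegative linear costs. These flows and the start-of-period inventories obey any feasible system of linear constraints. Backlog and stock cost $b$ and $h$ per unit per period. After these costs are charged, each inventory can be adjusted by expediting or disposal, at cost $p$ per unit. A change in one demand can be cancelled by an equal change in that adjustment. Hence Assumption 1 holds with $\ell_t=-h-p$ and $L_t=b+h+2p$.

### 2.1. The Newsvendor Benchmark

Consider a newsvendor with demand cdf $F$, underage cost $\beta$, and overage cost $1-\beta$. Let $\hat F_N$ be the empirical cdf of $N$ draws. The expected cost has right derivative $F-\beta$, and the SAA order is at most $z$ exactly when $\hat F_N(z)\ge\beta$. The expected regret of SAA is therefore (see Lin et al. 2022)

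$$\rho_N(F,\beta)=\int|F(z)-\beta|\ \Pr\big(\text{exactly one of }F(z),\hat F_N(z)\text{ is at least }\beta\big)\,dz.\tag{1}$$

DEFINITION 1 (**Newsvendor Regret**). $R_N(F)\triangleq\sup_{0<\beta<1}\rho_N(F,\beta)$.

This quantity is finite, because the integrand is at most $E|\hat F_N-F|\le2\min(F,1-F)$.

THEOREM 1 (**Newsvendor bound**). *Under Assumption 1, the split-SAA policy $\bar\pi$ of Definition 2 satisfies*

$$E\,C(\bar\pi)-C^*\le K\sum_{t=1}^TL_t\,R_{N_t}(F_t),\tag{2}$$

*where the expectation is over the data.*

The policy has no tuning parameters and does not use $\ell_t$ or $L_t$. The theorem follows from Propositions 2 and 3 below.

## 3. The Split-SAA Policy

The idea is easiest to see when estimation errors are pure shifts. Suppose that two independent subsamples overestimate a demand by $v^1$ and $v^2$. When the demand $D$ arrives, we report $D+v^1-v^2$ to the first SAA policy and $D+v^2-v^1$ to the second.

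The reports average to $D$. By joint convexity, the average decision costs no more than the average of the two fictitious costs. The first policy receives the demand it planned for, plus the term $-v^2$. This term has mean zero and is independent of that policy, so its effect is of second order, however badly the policy has overfitted its own data. We now implement this idea for arbitrary distributions.

### 3.1. Splitting One Demand

Fix $t$ and drop it from the notation. Let $M\triangleq\lfloor(N+1)/3\rfloor$, so that $3M-1\le N\le4M$. Take disjoint subsamples $S^1$ and $S^2$ of size $M$, and a third of size $M-1$. When $D$ arrives, append it to the third to form $S^3=(s_1,\dots,s_M)$, with $s_M=D$. Then $S^1,S^2,S^3$ are independent samples of size $M$. For $k=1,2,3$, define

$$G_k(q)\triangleq\frac1M\sum_{s\in S^k}(s-q)^+,\qquad J_k(q,q')\triangleq G_k(q)+G_k(q')-2G_k\Big(\frac{q+q'}2\Big)\ge0.$$

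Thus $G_k$ is the empirical expected shortage, and $J_k$ measures its curvature. For $k=1,2$, define

$$H_k(q)\triangleq\sup_{q'}\Big\{G_3(q')-G_k(q')-\tfrac12J_3(q,q')\Big\},\qquad e_k\triangleq\sup_{q}\Big\{\tfrac12G_3(q)-G_k(q)\Big\}\ge0.\tag{3}$$

Both suprema are finite. The two fictitious demands will be allowed the expected shortages

$$P_1\triangleq G_1+H_2+e_1,\qquad P_2\triangleq G_2+H_1+e_2.$$

The crossed indices matter. Apart from a constant, $P_1$ differs from $G_1$ by a function that is independent of $S^1$.

LEMMA 1. *For all $q$ and $q'$, we have $P_1(q)\ge0$, $P_2(q')\ge0$, and $P_1(q)+P_2(q')\ge2G_3\big((q+q')/2\big)$.*

*Proof.* Taking $q'$ large in (3) gives $H_2(q)\ge-G_3(q)/2$, while $G_1(q)+e_1\ge G_3(q)/2$. Hence $P_1\ge0$, and likewise $P_2\ge0$. Next, evaluate the supremum in $H_2(q)$ at $q'$, and the one in $H_1(q')$ at $q$. The terms in $G_1$ and $G_2$ cancel, leaving

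$$P_1(q)+P_2(q')\ge G_3(q')+G_3(q)-J_3(q,q')=2G_3\big((q+q')/2\big).\qquad\text{Q.E.D.}$$

These conditions suffice for a split to exist.

LEMMA 2 (**Splitting Lemma**). *There is $g\in\mathbb R^M$ such that, for all $q$,*

$$\frac1M\sum_i(s_i+g_i-q)^+\le P_1(q),\qquad\frac1M\sum_i(s_i-g_i-q)^+\le P_2(q).\tag{4}$$

The solutions of (4) form a closed convex set. Let $g$ be the one of least Euclidean norm. Let $g_i'$ be the number closest to $g_i$ for which both $s_i+g_i'$ and $s_i-g_i'$ lie in $\mathcal D$. The *fictitious demands* are

$$D^1\triangleq D+g_M',\qquad D^2\triangleq D-g_M'.$$

Their quality is measured by the *splitting cost*

$$\gamma\triangleq\sup_qE\,H_1(q)=\sup_qE\,H_2(q).$$

Taking $q'=q$ in (3) shows that $\gamma\ge0$. Proposition 3 shows that $\gamma$ is finite.

PROPOSITION 1. *For $k=1,2$, the variable $D^k$ is integrable. Moreover, there is a function $\varepsilon^k\ge0$ of $S^k$ such that $E\varepsilon^k\le10\gamma$ and*

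$$E\big[(D^k-q)^+\mid S^k\big]\le G_k(q)+\varepsilon^k\quad\text{for all }q.\tag{5}$$

### 3.2. Combining the Demands

DEFINITION 2 (**Split-SAA Policy**). For $k=1,2$, compute the SAA policy for the empirical distributions $\nu^k=(\nu^k_1,\dots,\nu^k_T)$ of $S_1^k,\dots,S_T^k$. Run it on the fictitious demands $D_1^k,\dots,D_T^k$, producing histories $z_t^k$ and decisions $x_t^k$. The policy $\bar\pi$ implements $x_t=(x_t^1+x_t^2)/2$.

This is a valid policy, because $D_t^k$ depends only on $D_t$ and on the data for demand $t$.

PROPOSITION 2. *Under Assumption 1, $E\,C(\bar\pi)-C^*\le10\sum_tL_t\gamma_t$.*

*Proof.* Let $\phi$ be convex on $\mathcal D_t$, with difference quotients in $[\ell_t,\ell_t+L_t]$. It extends to $\mathbb R$ with the same properties, so it can be written as

$$\phi(d)=\phi(0)+(\ell_t+\lambda)d+\int\big[(d-q)^+-(-q)^+\big]\,\mu(dq),$$

where $\lambda\ge0$, the measure $\mu$ is nonnegative, and $\lambda+\mu(\mathbb R)\le L_t$. Let $\bar S_t^k$ be the mean of $S_t^k$. Letting $q\to-\infty$ in (5) gives $E[D_t^k\mid S_t^k]-\bar S_t^k\le\varepsilon_t^k$. Together with (5), this yields

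$$E\big[\phi(D_t^k)\mid S_t^k\big]\le\int\phi\,d\nu_t^k+\theta_t^k,\qquad\theta_t^k\triangleq\ell_t\big(E[D_t^k\mid S_t^k]-\bar S_t^k\big)+L_t\varepsilon_t^k,\tag{6}$$

simultaneously for all such $\phi$. Since $D_t^1+D_t^2=2D_t$, the terms in $\ell_t$ cancel in expectation when summed over $k$. Thus $E\theta_t^1+E\theta_t^2\le20L_t\gamma_t$.

Fix $k$, and write $U_t,V_t$ for the value functions under $\nu^k$. By Assumption 1 and induction on $t$, every $U_t(z_t^k)$ is finite. Let $\mathcal F_{t-1}$ be generated by $S_1^k,\dots,S_T^k$ and $D_1^k,\dots,D_{t-1}^k$. It determines the function $\phi=V_t(z_{t-1}^k,\cdot)$.

The inputs to $D_t^k$ other than $S_t^k$ are independent of $\mathcal F_{t-1}$. Hence the law of $D_t^k$ given $\mathcal F_{t-1}$ is its law given $S_t^k$. Since $U_t(z_t^k)=\phi(D_t^k)$, inequality (6) gives

$$E\big[U_t(z_t^k)\mid\mathcal F_{t-1}\big]\le U_{t-1}(z_{t-1}^k)+\theta_t^k.$$

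It follows that $E\,c(z_T^k)\le EV_0+\sum_tE\theta_t^k$.

For any fixed policy $\pi$, the value $V_0$ is at most the cost of $\pi$ under $\nu_1^k\otimes\dots\otimes\nu_T^k$. That cost has expectation $C(\pi)$. Hence $EV_0\le C^*$, which is the usual downward bias of SAA (Mak et al. 1999).

Finally, the true history is $z_T=(z_T^1+z_T^2)/2$. By joint convexity,

$$E\,c(z_T)\le\tfrac12E\,c(z_T^1)+\tfrac12E\,c(z_T^2)\le C^*+10\sum_tL_t\gamma_t.\qquad\text{Q.E.D.}$$

In a two-stage problem, the split never has to be computed. One implements $(x_0^1+x_0^2)/2$ and then takes the optimal recourse, which can only lower the cost.

## 4. A Newsvendor Bound on the Splitting Cost

It remains to compare $\gamma$ with $R\triangleq R_N(F)$ for an arbitrary $F$. The first step turns a small newsvendor regret into information about $F$: the cdf cannot stay nearly constant over a long interval. We obtain this by averaging (1) over the critical ratio.

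LEMMA 3. *Let $I\triangleq\{z:1/N\le F(z)\le1-1/N\}$.*

*(a) $\int_{z\notin I}\min(F,1-F)\,dz\le8R$.*

*(b) For $u\in[0,1]$, $r\ge0$, and $\eta\triangleq\sqrt{u(1-u)/N}+1/N$,*

$$\int_{\{|F-u|\le r\}}F(1-F)\,dz\le32NR\,(r+\eta).$$

Let $G(q)\triangleq E(D-q)^+$, and let $J$ be defined from $G$ as $J_k$ is from $G_k$. For $q\le q'$ with midpoint $m$,

$$J(q,q')=E\big[\min(D-q,\,q'-D)^+\big]=\int_q^{q'}|F(z)-F(m)|\,dz.\tag{7}$$

The first expression shows that $J$ grows with the interval $[q,q']$. The next lemma bounds sampling noise by this curvature.

LEMMA 4 (**Variance Lemma**). *For $q\le q'$, let $v(q,q')$ be the variance of $\int_{[q,q']\cap I}\mathbf 1_{[D\le z]}\,dz$. Then*

$$v(q,q')\le KNR\,\big(R+J(q,q')\big).$$

On an interval with $J\gg R$, the noise in (3) is thus of order $\sqrt{RJ}$, which is smaller than the penalty $J/2$. A maximal inequality makes this uniform in $q'$.

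PROPOSITION 3. $\gamma\le KR_N(F)$.

## 5. Implications of the Newsvendor Bound

### 5.1. Weighted Mean Spread and Other Distribution Families

Suppose that $F$ has a density $f$. Following Levi et al. (2015), the absolute mean spread at $q$ is $\Delta(q)\triangleq E(D\mid D\ge q)-E(D\mid D\le q)$, and the WMS is $\Delta(q)f(q)$. The newsvendor with $\beta=F(q)$ has optimal cost $\beta(1-\beta)\Delta(q)$. The largest ratio of this cost to the WMS is

$$\tau(F)\triangleq\operatorname*{ess\,sup}_{q:\ 0<F(q)<1}\frac{F(q)(1-F(q))}{f(q)}.$$

LEMMA 5. *(a) If $F$ has a density, then $R_N(F)\le2\tau(F)/N$.*

*(b) If the density is log-concave with median $m$, then $\tau(F)\le\Delta(m)=2E|D-m|$.*

*(c) Let $F$ be any cdf and $\alpha\in[0,1]$. Suppose that $\{z:0<F(z)<1,\ |F(z)-\beta|\le r\}$ has length at most $Ar^\alpha$ for all $\beta$ and all $r>0$. Then $R_N(F)\le KAN^{-(1+\alpha)/2}$.*

Part (c) gives the spectrum of rates of Chen and Ma (2024), with their type of condition imposed at every quantile. Theorem 1 carries each of these rates over to multistage programs. Part (a) and Theorem 1 give the following result.

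THEOREM 2 (**WMS bound**). *If Assumption 1 holds and the demands have densities, then*

$$E\,C(\bar\pi)-C^*\le K\sum_t\frac{L_t\,\tau(F_t)}{N_t}.$$

This provides, for expected regret, both extensions proposed by Levi et al. (2015): to convex piecewise linear costs, and to multivariate demand with independent coordinates. Log-concavity is not needed. For example, $\tau$ is finite for every finite mixture of normal distributions.

### 5.2. Minimax Regret for Log-Concave Distributions

Write $\Delta_t$ for the absolute mean spread of $D_t$ at its median.

THEOREM 3 (**Log-concave bound**). *If Assumption 1 holds and the demands have log-concave densities, then*

$$E\,C(\bar\pi)-C^*\le K\sum_t\frac{L_t\Delta_t}{N_t}.$$

*Conversely, fix any positive $L_t,\Delta_t$ and any sample sizes. There is a program satisfying Assumption 1 on which every data-driven method has worst-case expected regret at least $\frac1{10}\sum_tL_t\Delta_t/N_t$ over normal demands with these spreads.*

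*Proof.* The upper bound follows from Theorem 2 and Lemma 5(b).

For the lower bound, take $c=\sum_t\frac{L_t}2|d_t-y_t|$, with $y$ chosen at the start. Let $D_t$ be normal with standard deviation $\sigma_t$, where $\Delta_t=2\sigma_t\sqrt{2/\pi}$. Then $C^*=\sum_tL_t\Delta_t/4$. Give the means independent normal priors, and let the prior variances tend to infinity. Given the data, $D_t$ is normal with variance tending to $\sigma_t^2(1+1/N_t)$. The least Bayes regret therefore tends to

$$\sum_t\frac{L_t\Delta_t}4\Big(\sqrt{1+1/N_t}-1\Big)\ge\frac{\sqrt2-1}4\sum_t\frac{L_t\Delta_t}{N_t},$$

and $(\sqrt2-1)/4>1/10$. Q.E.D.

In inventory models, each demand also causes an unavoidable mismatch cost. The distribution parameters then cancel from the relative regret.

COROLLARY 1. *In the setting of the upper bound in Theorem 3, let $N_t=N$. Suppose that $c(z_T)\ge\sum_t\kappa_t|d_t-y_t(z_{t-1})|$ for some constants $\kappa_t>0$ and measurable functions $y_t$. Then*

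$$\frac{E\,C(\bar\pi)-C^*}{C^*}\le\frac KN\max_t\frac{L_t}{\kappa_t}.$$

*Proof.* Under any policy, $D_t$ is independent of $z_{t-1}$. Since a median minimizes the expected absolute deviation, $C^*\ge\sum_t\kappa_t\Delta_t/2$. Now apply Theorem 3. Q.E.D.

In Example 1, let $y_t$ be the net inventory facing demand $t$. The expected relative regret is then at most $\epsilon$ once

$$N\ge\frac K\epsilon\cdot\frac{b+h+2p}{\min(b,h)}.$$

Apart from the term $2p$, this has the form found by Levi et al. (2015) for one item and one period. It does not involve the horizon, the lead times, the capacities, or the size of the network.

## 6. Comparison to Sample Average Approximation

One might expect SAA on the full sample to satisfy (2) as well. It does not.

Let the demands be uniform on $[-1,1]$; a translation would make them nonnegative. Let $N_t=N\ge3$ be odd, and put $a=1/(4\sqrt N)$ and $\delta=1/(4TN)$. A single decision $y\in[-1,1]^T$ is made at the start, with cost

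$$c(y,d)=\sum_t|d_t-\delta y_t|+\Big(\sum_t|d_t-y_t|-T+\frac{aT}2\Big)^+.\tag{8}$$

This is a two-stage linear program of size $O(T)$. It satisfies Assumption 1 with $L_t=4$, and $T/2\le C^*\le T$. By Theorem 3, the average of two subsample solutions has expected regret at most $KT/N$.

THEOREM 4 (**Suboptimality of SAA**). *Suppose that $T\ge128N\ln(16TN^2)$. With probability at least $1/2$, the SAA solution of (8) is unique and has regret at least $T/(20\sqrt N)$. This holds whether SAA uses the product of the empirical marginals or the empirical distribution of the $N$ demand vectors.*

The first term of (8) pulls each $y_t$ toward the side favored by its sample. The second term penalizes total mismatch. The sampling errors accumulate across coordinates and hide this penalty from SAA.

## 7. Conclusions

With independent demands, a jointly convex stochastic program can be learned as accurately, up to a constant factor, as SAA learns one newsvendor per demand at the worst critical ratio. The structure of the program enters only through the marginal costs $L_t$. Attaining this accuracy requires a departure from SAA, although in two-stage problems averaging two solutions suffices.

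Several questions remain. Our constants are large and have not been optimized. The bounds are in expectation, so they give probability guarantees only through Markov's inequality. We also use a separate sample for each demand. Exponential tail bounds, pooled stationary data, and censored observations are natural next steps.

## Proofs

### EC.1. Proof of Lemma 2

We use a classical fact on weak majorization (Marshall et al. 2011, Chapters 2 and 5).

THEOREM EC.1. *Let $x,w\in\mathbb R^M$ have nonincreasing coordinates, with $\sum_{i\le j}x_i\le\sum_{i\le j}w_i$ for all $j$. Then $x\le Bw$ coordinatewise for some doubly stochastic matrix $B$.*

For this proof, relabel so that $s_1\ge\dots\ge s_M$. For $j=0,\dots,M$ and $k=1,2$, let

$$A_k(j)\triangleq\inf_q\{MP_k(q)+jq\}.$$

By Lemma 1, for all $q$ and $q'$,

$$MP_1(q)+jq+MP_2(q')+jq'\ \ge\ \sum_i(2s_i-q-q')^++j(q+q')\ \ge\ 2\sum_{i\le j}s_i.$$

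Hence both infima are finite, and $A_1(j)+A_2(j)\ge2\sum_{i\le j}s_i$.

Each $A_k$ is concave in $j$, being an infimum of affine functions. Also $A_k(0)\ge0$, because $P_k\ge0$. Redefine $A_k(0)$ to be $0$, which preserves concavity. The increments $w_j^k\triangleq A_k(j)-A_k(j-1)$ are then nonincreasing in $j$, so

$$\sum_j(w_j^k-q)^+=\max_{0\le j\le M}\{A_k(j)-jq\}\le MP_k(q).\tag{EC.1}$$

By Theorem EC.1, $2s\le B(w^1+w^2)$ for some doubly stochastic $B$. Put $g\triangleq Bw^1-s$. Then $s+g=Bw^1$ and $s-g\le Bw^2$. Jensen's inequality gives $\sum_i((Bw^k)_i-q)^+\le\sum_j(w_j^k-q)^+$. Thus (4) follows from (EC.1). Q.E.D.

### EC.2. Proof of Proposition 1

We first show that $Ee_k\le\gamma$. For fixed $q'$ and all large $q$, we have $J_3(q,q')=G_3(q')$. Hence $\liminf_{q\to\infty}H_k(q)\ge e_k$. For $q\ge0$, we also have the integrable lower bound $H_k(q)\ge G_3(q)-G_k(q)\ge-G_k(0)$. Fatou's lemma gives $Ee_k\le\gamma$. Consequently, for every fixed $q$,

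$$E\big[P_1(q)+P_2(q)-2G_3(q)\big]\le4\gamma.\tag{EC.2}$$

Next we bound the effect of replacing $g$ by $g'$. By the definition of $g'$,

$$\frac1M\sum_i|g_i-g_i'|\ \le\ \omega\triangleq\frac1M\sum_i\big[\operatorname{dist}(s_i+g_i,\mathcal D)+\operatorname{dist}(s_i-g_i,\mathcal D)\big].$$

Suppose that $q$ is a finite upper endpoint of $\mathcal D$. Then $G_3(q)=0$, and by (4), the points above $q$ contribute at most $P_1(q)+P_2(q)-2G_3(q)$ to $\omega$.

Suppose that $q$ is a finite lower endpoint. Then $G_3(q)=\frac1M\sum_i(s_i-q)$. By (4) and the identity $(q-y)^+=(y-q)^+-(y-q)$, the points below $q$ contribute at most the same expression. Hence (EC.2) gives $E\omega\le8\gamma$.

The least-norm solution of (4) is unique, so permuting $s_1,\dots,s_M$ permutes $g$ and $g'$ in the same way. The $s_i$ are exchangeable given $S^1$ and $S^2$. Therefore, holding $S^1$ fixed and integrating over $S^2$ and $S^3$,

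$$E\big[(D^1-q)^+\mid S^1\big]=E\Big[\frac1M\sum_i(s_i+g_i'-q)^+\,\Big|\,S^1\Big]\le E\big[P_1(q)+\omega\mid S^1\big].$$

Since $H_2(q)$ is independent of $S^1$, the right side is at most $G_1(q)+\varepsilon^1$, where

$$\varepsilon^1\triangleq\gamma+E[e_1+\omega\mid S^1].$$

This proves (5), with $E\varepsilon^1\le10\gamma$. The case $k=2$ is symmetric.

Finally, (5) shows that the positive parts of $D^1$ and $D^2$ are integrable. Since $D^1+D^2=2D$, so are the negative parts. Q.E.D.

### EC.3. Proof of Lemma 3

(a) We have $\hat F_N(z)=1$ with probability $F(z)^N$. Thus (1) gives $R\ge\int(\beta-F)^+F^N\,dz$. Letting $\beta\uparrow1$,

$$R\ge\int(1-F)F^N\,dz\ge\frac14\int_{\{F>1-1/N\}}(1-F)\,dz,\tag{EC.3}$$

because $(1-1/N)^N\ge1/4$ for $N\ge2$. The event $\hat F_N(z)=0$ and the limit $\beta\downarrow0$ similarly give $\int_{\{F<1/N\}}F\,dz\le4R$.

(b) Put $\lambda\triangleq r+\eta$. Fix $z$ with $|F(z)-u|\le r$. Let $Y\triangleq\hat F_N(z)-F(z)$ and $\sigma^2\triangleq EY^2=F(z)(1-F(z))/N$. Since $\sigma^2\le(u(1-u)+r)/N$, we have $\sigma^2+N^{-2}\le\lambda^2$. The binomial fourth moment satisfies

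$$EY^4\le3\sigma^4+\sigma^2/N^2\le3\sigma^2\lambda^2.$$

The inequality $\min(y^2,\lambda^2)\ge y^2-y^4/(4\lambda^2)$ now gives $E\min(Y^2,\lambda^2)\ge\sigma^2/4$.

Integrate (1) over $\beta\in(0,1)\cap[u-2\lambda,u+2\lambda]$. This set contains every $\beta\in(0,1)$ within distance $\lambda$ of $F(z)$. Over those $\beta$ in the set that lie between $F(z)$ and $\hat F_N(z)$, the integral of $|F(z)-\beta|$ is therefore at least $\frac12\min(Y^2,\lambda^2)$. By Tonelli's theorem,

$$4\lambda R\ge\int_{\{|F-u|\le r\}}\frac{F(1-F)}{8N}\,dz.\qquad\text{Q.E.D.}$$

### EC.4. Proof of Lemma 4

The set $I$ is a bounded interval, possibly empty. Let $Z\triangleq[q,q']\cap I$ have length $w$. We may assume that $w>0$. Let $u$ be the value of $F$ at the midpoint of $Z$, let $\eta$ be as in Lemma 3, and put $r(z)\triangleq|F(z)-u|$. By (7) and the monotonicity of $J$, we have $\int_Zr(z)\,dz\le J(q,q')$, which we abbreviate to $J$.

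The covariance of $\mathbf 1_{[D\le z]}$ and $\mathbf 1_{[D\le z']}$ equals $F(\min(z,z'))\,(1-F(\max(z,z')))$. It is nonnegative and at most the value of $F(1-F)$ at either point. By symmetry and Lemma 3(b),

$$v(q,q')\le2\int_Z\int_{\{z:\,r(z)\le r(z')\}}F(z)(1-F(z))\,dz\,dz'\le64NR\,(J+\eta w).\tag{EC.4}$$

It remains to bound $\eta w$. Since $u(1-u)\ge1/(2N)$, we have $\eta^2\le6u(1-u)/N$, and hence $\eta\le4u(1-u)$. On the set $\{r(z)\le\eta/8\}$, it follows that

$$F(1-F)\ge u(1-u)/2\ge N\eta^2/12.$$

By Lemma 3(b), the integral of $F(1-F)$ over this set is at most $36NR\eta$. The set therefore has length at most $432R/\eta$. The rest of $Z$ has length at most $8J/\eta$, by Markov's inequality. Thus $\eta w\le432R+8J$, and (EC.4) proves the lemma. Q.E.D.

### EC.5. Proof of Proposition 3

We use the following case of Theorem 1 of Móricz (1976).

THEOREM EC.2. *Let $X_1,\dots,X_n$ be random variables with $E(X_{i+1}+\dots+X_j)^4\le\psi(i,j)^2$ for all $0\le i<j\le n$. Suppose that $\psi\ge0$ and that $\psi(i,j)+\psi(j,k)\le\psi(i,k)$ for $i<j<k$. Then $E\max_j(X_1+\dots+X_j)^4\le K\psi(0,n)^2$.*

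If $R=0$, then (EC.3) shows that $D$ is constant, and $\gamma=0$. So assume that $R>0$, and fix $q$. Let $\hat F^k$ be the empirical cdf of $S^k$. Define

$$W_k(q')\triangleq(G_k-G)(q')-(G_k-G)(q)=\int_q^{q'}(\hat F^k-F)\,dz,$$

$$\Xi_k\triangleq\sup_{q'}\Big\{|W_k(q')|-\tfrac15J(q,q')\Big\}.$$

With $m=(q+q')/2$, we have $J_3(q,q')=J(q,q')+W_3(q')-2W_3(m)$. Hence

$$H_2(q)=G_3(q)-G_2(q)+\sup_{q'}\Big\{\tfrac12W_3(q')+W_3(m)-W_2(q')-\tfrac12J(q,q')\Big\}.$$

Since $J(q,m)\le J(q,q')$, the supremum is at most $\frac32\Xi_3+\Xi_2$. Thus $EH_2(q)\le\frac52E\,\Xi_2$. It suffices to prove that $E\,\Xi_2\le KR$.

By Lemma 3(a), $E\int_{z\notin I}|\hat F^2-F|\,dz\le16R$. We may therefore restrict the integral in $W_2$ to $I$. For $y\le y'$, put

$$W(y,y')\triangleq\int_{[y,y']\cap I}(\hat F^2-F)\,dz.$$

Let $w$ be the length of $[y,y']\cap I$, and let $v=v(y,y')$. If $w>0$, the variable whose variance is $v$ lies in $[0,w]$ and takes each of the values $0$ and $w$ with probability at least $1/N$. Hence $w^2\le2Nv$. Now $W(y,y')$ is the average of $M$ independent centered copies of that variable. Since $N\le4M$,

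$$E\,W(y,y')^4\le\frac{3v^2}{M^2}+\frac{w^2v}{M^3}\le11\Big(\frac vM\Big)^2.$$

The function $v$ is superadditive over adjacent intervals, because the covariances computed in Section EC.4 are nonnegative.

For $j\ge0$, let

$$Y_j\triangleq\sup\big\{|W(q,q')|:\ q'\ge q,\ J(q,q')\le2^jR\big\}.$$

The admissible $q'$ form an interval. Apply Theorem EC.2 on finite grids in this interval, with $\psi=\sqrt{11}\,v/M$, and refine the grids, using the continuity of $W$. By Lemma 4,

$$EY_j^4\le K\,(2^jR^2)^2.$$

Grouping the points $q'$ by the size of $J(q,q')$ gives

$$\sup_{q'\ge q}\Big\{|W(q,q')|-\tfrac15J(q,q')\Big\}\le Y_0+\sum_{j\ge1}\Big(Y_j-\tfrac15\,2^{j-1}R\Big)^+.$$

For $Y\ge0$ and $x>0$, we have $(Y-x)^+\le Y^4/x^3$. The expectation of the right side is therefore at most $KR+KR\sum_{j\ge1}2^{-j}$.

The range $q'\le q$ is treated identically, with the grid traversed from right to left. Hence $E\,\Xi_2\le KR$, uniformly in $q$. Q.E.D.

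### EC.6. Proof of Lemma 5

The integrand of (1) vanishes wherever $F(z)\in\{0,1\}$.

(a) Let $\chi(u)\triangleq\beta\ln\frac\beta u+(1-\beta)\ln\frac{1-\beta}{1-u}$. The Chernoff bound shows that the probability in (1) is at most $e^{-N\chi(F(z))}$. Moreover, $\chi'(u)=(u-\beta)/(u(1-u))$. Using $1\le\tau f/(F(1-F))$ and substituting $u=F(z)$,

$$\rho_N(F,\beta)\le\tau(F)\int_0^1|\chi'(u)|\,e^{-N\chi(u)}\,du=\frac{2\tau(F)}N.$$

The equality holds because $\chi$ runs monotonically from $0$ to $\infty$ on each side of $\beta$.

(b) For a log-concave density, $f/(1-F)$ is nondecreasing and $f/F$ is nonincreasing. Both equal $2f(m)$ at the median. Hence

$$\frac{F(1-F)}f\le\frac{\min(F,1-F)}f\le\frac1{2f(m)}.$$

Proposition 2 of Levi et al. (2015) states that the WMS of a log-concave density at its $\beta$ quantile is at least $\min(\beta,1-\beta)$. With $\beta=1/2$, this gives $1/(2f(m))\le\Delta(m)$.

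(c) By Hoeffding's inequality, the integrand of (1) is at most $re^{-2Nr^2}$, where $r=|F(z)-\beta|$. Splitting the integral at the levels $r=2^j/\sqrt N$ gives

$$\rho_N(F,\beta)\le AN^{-(1+\alpha)/2}\Big(1+\sum_{j\ge1}4^je^{-2\cdot4^{j-1}}\Big).\qquad\text{Q.E.D.}$$

### EC.7. Proof of Theorem 4

Let $\hat y_t\in\{-1,1\}$ be the majority sign in the sample of demand $t$. We show that, with probability at least $1/2$, the vector $\hat y$ is the unique SAA solution.

Let $X$ be a sum of $N$ independent fair signs. Hölder's inequality gives $E|X|\ge(EX^2)^{3/2}/(EX^4)^{1/2}\ge\sqrt{N/3}$. Draw a vector $d$ from the empirical distribution used by SAA. In either version, the variables $\hat y_td_t$ are unconditionally independent and lie in $[-1,1]$. Since the signs and magnitudes of uniform draws are independent, their common mean is $E|X|/(2N)\ge a$.

Let $\hat p$ be the probability, given the data, that $\hat y\cdot d<aT/2$. By Hoeffding's inequality and the condition on $T$,

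$$E\hat p\le e^{-a^2T/8}=e^{-T/(128N)}\le\frac1{16TN^2}.$$

Markov's inequality gives $\Pr(\hat p\ge\delta/N)\le1/4$. The probability that some observation lies in $[-\delta,\delta]$ is at most $TN\delta=1/4$. Assume from now on that neither event occurs.

For every observation, $|d_t-\delta y_t|=|d_t|-\delta y_t\operatorname{sign}(d_t)$. Since $N$ is odd, each majority has a margin of at least one. Moving from $\hat y$ to any $y\in[-1,1]^T$ therefore raises the empirical mean of the first term of (8) by at least $(\delta/N)\|y-\hat y\|_1$.

The second term of (8) is nonnegative and $1$-Lipschitz in $y$ for the $\ell_1$ norm. At $\hat y$ it equals $(aT/2-\hat y\cdot d)^+$, which is nonzero with empirical probability $\hat p$. Its empirical mean thus falls by at most $\hat p\|y-\hat y\|_1$. Because $\hat p<\delta/N$, the unique SAA solution is $\hat y$.

Under the true distribution, Jensen's inequality gives $C(\hat y)\ge T/2+aT/2$. At $y=0$, the second term is at most $aT/2$, and it is nonzero only if $\sum_t|D_t|>7T/8$. By Markov's inequality, this event has probability at most $4/7$. Hence $C(0)\le T/2+\frac47\cdot\frac{aT}2$, and

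$$C(\hat y)-C^*\ge\frac{3aT}{14}\ge\frac T{20\sqrt N}.\qquad\text{Q.E.D.}$$
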